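\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\os}{\overline{s}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Minimax Learning Rates of Distribution Regression\\ with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

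\begin{document}
\maketitle

\begin{abstract}
We study regression from probability measures to real numbers when each of $m$ training measures is seen only through $n$ sample points. For regression functionals $\mu\mapsto f(\int g(Q(x))\,d\mu(x))$, with $Q$ a polynomial, $g$ Lipschitz and $f$ H\"older of order $\beta\le1$, Shi, Yu and Zhou obtained the rate $m^{-2\beta/(2\beta+1)}\log m$ with a fully connected neural network, provided that $n\gtrsim m^{(4\beta+17)/(2\beta+1)}$. We show that for all $m$ and $n$ the minimax rate of this problem is, up to constant factors,
\[
m^{-\frac{2\beta}{2\beta+1}}+\Big(n\log\big(e+mn^{-\beta-\frac12}\big)\Big)^{-\beta}+n^{-2\beta}.
\]
The same architecture attains it when trained with an unbiased estimate of the first-stage empirical error. In particular, the factor $\log m$ can be removed, and $n\gtrsim m^{2/(2\beta+1)}$ is necessary and sufficient for the one-stage rate. We also treat $f$ of any smoothness $\beta>0$ and $g$ of any smoothness $\alpha\ge1$, where a further term $(mn)^{-1/2}$ appears. Our upper and lower bounds again match up to constants, except for a logarithmic gap when $\beta=3/2\le\alpha$.
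\end{abstract}

\noindent{\it Keywords}: Learning theory, distribution regression, neural networks, two-stage sampling, minimax rates.

\section{Introduction}

Least squares regression with ReLU networks is well understood when the inputs are vectors: suitable networks reach the minimax rates of \cite{Stone}, up to logarithmic factors, and they benefit from compositional structure in the target \cite{SH}. In many learning tasks, however, a response is attached to a whole population, of which only a finite sample is available. This is the setting of distribution regression \cite{Poczos,Szabo}. It has two sample sizes, and a complete theory should say how the best possible error depends on both.

We first describe the model. Let $\Omega$ be a compact subset of the unit ball of $\Real^d$, and let $\cP(\Omega)$ be the set of Borel probability measures on $\Omega$ with the Wasserstein metric. The first-stage sample $D=\{(\mu_i,y_i)\}_{i=1}^m$ consists of independent draws from an unknown Borel distribution $\rho$ on $\cP(\Omega)\times[-M,M]$. Given $D$, independent points $x_{i,j}\sim\mu_i$, $1\le j\le n$, are drawn. The learner observes only
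\[
\hat D=\big\{(\{x_{i,j}\}_{j=1}^n,y_i)\big\}_{i=1}^m .
\]
Let $f_\rho(\mu)=\E[y\mid\mu]$ and $\cE(h)=\int(h(\mu)-y)^2d\rho$. The error of a functional $h$ is
\[
\cE(h)-\cE(f_\rho)=\|h-f_\rho\|_\rho^2,
\]
where $\|\cdot\|_\rho$ is the $L^2$ norm for the marginal law of $\mu$. Nothing is assumed about this marginal law.

Shi, Yu and Zhou \cite{SYZ} analysed this model using fully connected neural networks (FNNs) in which one hidden layer is integrated against the input measure. We need the following case of their definition.

\begin{defi}[\cite{SYZ}]\label{def:fnn}
Let $\sigma(u)=\max\{u,0\}$ act componentwise. An FNN of type $(2,3)$ with widths $d_1,d_2,d_3$ is a functional
\[
h(\mu)=c\cdot\sigma\Big(F^{(3)}\int_\Omega\sigma\big(F^{(2)}\sigma(F^{(1)}x-b^{(1)})-b^{(2)}\big)\,d\mu(x)-b^{(3)}\Big),
\]
where $F^{(j)}\in\Real^{d_j\times d_{j-1}}$, $d_0=d$, $b^{(j)}\in\Real^{d_j}$ and $c\in\Real^{d_3}$.
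\end{defi}

Their algorithm is empirical risk minimization (ERM) with the empirical measures as inputs. It minimizes
\begin{equation}\label{plugin}
\cE_{\hat D}(h)=\frac1m\sum_{i=1}^m\big(h(\hat\mu_i)-y_i\big)^2,\qquad \hat\mu_i=\frac1n\sum_{j=1}^n\delta_{x_{i,j}}.
\end{equation}
Suppose that $f_\rho(\mu)=f(\int g(Q(x))\,d\mu(x))$, with an unknown polynomial $Q$, an unknown Lipschitz function $g$, and an unknown function $f$ that is H\"older of order $\beta\le1$. Their main theorem \cite[Theorem 5]{SYZ} bounds the expected error of the truncated minimizer by
\begin{equation}\label{old}
O\big(m^{-\frac{2\beta}{2\beta+1}}\log m\big)\qquad\text{provided that}\qquad n\gtrsim m^{\frac{4\beta+17}{2\beta+1}}.
\end{equation}
For Lipschitz $f$ this asks for $m^7$ points from every measure.

In this paper we determine the minimax rate for this class at every pair $(m,n)$. We first show that, once the smoothness of the layers is constrained, minimizing \eqref{plugin} gives the rate in \eqref{old} without the logarithm as soon as $n\gtrsim m^{2/(2\beta+1)}$. For Lipschitz $f$ this replaces $m^7$ by $m^{2/3}$. To reach the optimal rate for smaller $n$, we replace \eqref{plugin} by an unbiased estimate of the unobserved first-stage error
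\[
\cE_D(h)=\frac1m\sum_{i=1}^m\big(h(\mu_i)-y_i\big)^2 .
\]
The main technical step is a bound on the fluctuation of this estimate that is uniform over both the inner and the outer part of the network. We then prove a matching lower bound for all learning algorithms. The same arguments cover smoother $f$ and $g$, and show that the required second-stage sample size changes form at $\beta=3/2$.

\medskip
\noindent\textbf{Notations}: For $G\in C(\Omega)$ we put $L_G(\mu)=\int_\Omega G\,d\mu$. The supremum norm on $\Omega$ or $\cP(\Omega)$ is $\|\cdot\|_\infty$. For $a>0$ and $r=\lceil a\rceil-1$, the norm $\|u\|_{C^a(I)}$ is the maximum of $\|u^{(j)}\|_{C(I)}$, $0\le j\le r$, and the H\"older seminorm of order $a-r$ of $u^{(r)}$. Thus $C^1$ means Lipschitz. The space of real univariate polynomials of degree at most $k$ is $\Pi_k$, and for a polynomial we write $\|P\|=\|P\|_{C[-2,2]}$. Covering numbers $\cN(\cdot,\epsilon)$ use centers in the set and, unless stated otherwise, the supremum norm. Sums over $\omega$ run over $\omega\in\{1,2,4,\dots\}$. Constants $C,c>0$, and those implicit in $\gtrsim$ and $\asymp$, depend only on $\Omega,d,M$ and the parameters $q,\alpha,\beta,B$ fixed below.

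\section{Main Results}

Fix an integer $q\ge1$ and numbers $\alpha\ge1$, $\beta>0$, $B\ge2$, and put
\[
s=\min\{\alpha,\beta\},\qquad \os=\max\{s,1\},\qquad \ub=\min\{\beta,1\}.
\]
There are $n_q=\binom{d-1+q}{q}$ unit vectors $\xi_k\in\Real^d$ such that every polynomial of degree at most $q$ on $\Real^d$ has the form
\[
Q_\gamma(x)=\gamma_0+\sum_{k=1}^{n_q}\sum_{\ell=1}^q\gamma_{k,\ell}(\xi_k\cdot x)^\ell;
\]
see \cite{LP} and \cite[Lemma 1]{SYZ}. Let $\cB^\alpha$ be the set of functions $g:[-1,1]\to[-1,1]$ with $\|g\|_{C^\alpha[-1,1]}\le B$. Our class of targets is
\[
\cF=\big\{f\circ L_{g\circ Q_\gamma}:\ \|\gamma\|_1\le1,\ g\in\cB^\alpha,\ \|f\|_{C^\beta[-1,1]}\le B\big\},
\]
and $\cM$ is the set of all $\rho$ whose regression function has a version in $\cF$. The normalizations cost nothing. After rescaling $Q$, $g$ and $f$, every target in \eqref{old} lies in $\cF$ with $\alpha=1$ and some $B$.

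\subsection{Rates of approximating composite functionals}

For $u\in C[-1,1]$, let $S_Nu$ be the piecewise linear interpolant of $u$ at the points $j/N$, $|j|\le N$. Let $Q_{\gamma,N}$ be obtained from $Q_\gamma$ by replacing each function $t\mapsto t^\ell$ by its interpolant. If $\|\gamma\|_1\le1$, then $|Q_\gamma|\le1$ and $|Q_{\gamma,N}|\le1$ on $\Omega$. For positive integers $K,N$ define
\[
\cG_N=\{(S_Ng)\circ Q_{\gamma,N}:g\in\cB^\alpha,\ \|\gamma\|_1\le1\},\qquad
\cA_K=\{p\in\Pi_K:\|p\|_{C^\beta[-2,2]}\le R\},
\]
where $R=R(\beta,B)\ge1$ is the constant of Lemma \ref{lem:poly}(a) below. A parameter $\theta=(p,G)$ in $\Theta=\cA_K\times\cG_N$ determines the two functionals
\[
\phi_\theta=p\circ L_G,\qquad h_\theta=(S_Np)\circ L_G .
\]
Our hypothesis space is $\cH_{K,N}=\{h_\theta:\theta\in\Theta\}$. Its free parameters are $\gamma$, the $2N+1$ nodal values of $g$, and the $K+1$ coefficients of $p$.

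\begin{thm}\label{thm:approx}
Each $h_\theta$ is an FNN of type $(2,3)$ with widths $d_1=n_q(2N+3)$ and $d_2=d_3=2N+3$, with weights bounded by $CN$ and biases bounded by $3$. If $N\ge K^{\max\{1,\beta\}}$, then
\[
\sup_{\theta\in\Theta}\|h_\theta-\phi_\theta\|_\infty\le RK^{-\beta},\qquad
\sup_{\Phi\in\cF}\ \inf_{\theta\in\Theta}\|\phi_\theta-\Phi\|_\infty\le CK^{-\beta}.
\]
\end{thm}

Thus $\cH_{K,N}$ is a subset of the hypothesis space of \cite{SYZ}, for a suitable value of the constant that bounds the weights there.

\subsection{Distribution regression with constrained FNNs}

The set $\Theta$ is compact, and both criteria below are continuous in $\theta$ and in the data. They therefore have measurable minimizers. Truncating an estimator to $[-M,M]$ cannot increase its error, so we omit this step. We begin with the criterion \eqref{plugin}.

\begin{thm}\label{thm:plugin}
Let $K=\lfloor m^{1/(2\beta+1)}\rfloor$ and $N\ge K^{\max\{1,\beta\}}$, and let $\check h$ minimize $\cE_{\hat D}$ over $\cH_{K,N}$. Then for all $m,n\ge1$,
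\[
\sup_{\rho\in\cM}\E\|\check h-f_\rho\|_\rho^2\le C\big(m^{-\frac{2s}{2s+1}}+n^{-\ub}\big).
\]
\end{thm}

This already improves \eqref{old}, but the term $n^{-\ub}$ is not the best possible. To reduce it we remove the bias of \eqref{plugin}. Let $e_k$ be the $k$-th elementary symmetric polynomial. For $P(t)=\sum_{k=0}^na_kt^k$ and $z\in\Real^n$, put
\[
U_n[P](z)=\sum_{k=0}^na_k\binom nk^{-1}e_k(z).
\]
If $z_1,\dots,z_n$ are independent with common mean $t$, then $\E\,U_n[P](z)=P(t)$. Write $G(\mathbf x_i)=(G(x_{i,1}),\dots,G(x_{i,n}))$. For $2K\le n$ we define the \emph{corrected empirical error} and its minimizer by
\begin{equation}\label{corrected}
\widetilde\cE_{\hat D}(\theta)=\frac1m\sum_{i=1}^mU_n\big[(p-y_i)^2\big]\big(G(\mathbf x_i)\big),\qquad
\hat\theta\in\arg\min_{\theta\in\Theta}\widetilde\cE_{\hat D}(\theta).
\end{equation}
By construction $\E[\widetilde\cE_{\hat D}(\theta)\mid D]=\cE_D(\phi_\theta)$. The final estimator is the network $h_{\hat\theta}$. Its analysis rests on an oracle inequality that needs no assumption on $f_\rho$.

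\begin{thm}\label{thm:oracle}
Let $2K\le n$ and $N\ge1$. For every Borel distribution $\rho$ on $\cP(\Omega)\times[-M,M]$,
\[
\E\|\phi_{\hat\theta}-f_\rho\|_\rho^2\le2\inf_{\theta\in\Theta}\|\phi_\theta-f_\rho\|_\rho^2
+C\Big(\frac{K^{1-\ub}}m\Big)^{\frac{2\os}{2\os+1}}
+\frac C{\sqrt{mn}}\sum_{\omega<4K}\omega^{\frac32-\beta}e^{242\,\omega^2/n}.
\]
\end{thm}

To state the resulting learning rate, put
\begin{gather}
T=mn^{-\beta-\frac12},\qquad \lambda=\log(e+T),\qquad \kappa=\min\big\{m^{\frac1{2\beta+1}},\sqrt{n\lambda},\,n\big\},\notag\\
\Psi(m,n)=m^{-\frac{2s}{2s+1}}+(mn)^{-\frac12}+(n\lambda)^{-\beta}+n^{-2\beta}.\label{rate}
\end{gather}

\begin{thm}\label{thm:upper}
Let $m\ge1$, $n\ge2$, $K=\max\{1,\lfloor\kappa/128\rfloor\}$ and $N\ge K^{\max\{1,\beta\}}$. If $\beta\ne3/2$ or $\alpha<3/2$, then
\[
\sup_{\rho\in\cM}\E\big\{\cE(h_{\hat\theta})-\cE(f_\rho)\big\}\le C\,\Psi(m,n).
\]
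If $\beta=3/2\le\alpha$, the bound holds after adding $C(mn)^{-1/2}\log(2\min\{m,n\})$.
\end{thm}

For $n=1$ we have $\Psi\asymp1$, which the zero estimator attains. The proof also shows that for $\beta<3/2$ the term $(mn)^{-1/2}$ is dominated by the other terms of \eqref{rate}.

\subsection{Lower bounds and the optimal second-stage sample size}

Define the minimax error
\[
\mathcal R(m,n)=\inf_{\hat h}\sup_{\rho\in\cM}\E\big\{\cE(\hat h)-\cE(f_\rho)\big\},
\]
where $\hat h$ ranges over all estimators based on $\hat D$, whether or not they are networks.

\begin{thm}\label{thm:lower}
Suppose that $\Omega$ contains a line segment of positive length. Then $\mathcal R(m,n)\ge c\,\Psi(m,n)$ for all $m,n\ge1$. Consequently $\mathcal R(m,n)\asymp\Psi(m,n)$ whenever $\beta\ne3/2$ or $\alpha<3/2$. In particular, for $\alpha=1$ and $0<\beta\le1$,
\[
\mathcal R(m,n)\asymp m^{-\frac{2\beta}{2\beta+1}}+\Big(n\log\big(e+mn^{-\beta-\frac12}\big)\Big)^{-\beta}+n^{-2\beta}.
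\]
\end{thm}

We can now say exactly how many points are needed from each measure.

\begin{cor}\label{cor:size}
Let $\Omega$ be as in Theorem \ref{thm:lower}, and let $\beta\ne3/2$ or $\alpha<3/2$. Along a sequence $n=n(m)$, $m\to\infty$, we have $\mathcal R(m,n)\asymp m^{-2s/(2s+1)}$ if and only if
\[
n\gtrsim
\begin{cases}
m^{\frac2{2\beta+1}}, & \text{when }\beta\le\alpha\text{ and }\beta<3/2,\\[2pt]
m^{\frac{2\beta-1}{2\beta+1}}, & \text{when }3/2<\beta\le\alpha,\\[2pt]
\max\Big\{m^{\frac{2\alpha-1}{2\alpha+1}},\ m^{\frac{2\alpha}{\beta(2\alpha+1)}}/\log m\Big\}, & \text{when }\alpha<\beta.
\end{cases}
\]
\end{cor}

The first line contains the whole range of \eqref{old}. By the last line, Lipschitz $g$ and $\beta\ge2$ require only $n\asymp m^{1/3}$, whereas the bound of Theorem \ref{thm:plugin} would ask for $m^{2/3}$.

\section{Related work and discussion}

Early theory for distribution regression concerns kernel smoothing \cite{Poczos} and kernel ridge regression on mean embeddings \cite{Szabo,FGZ}. Bachoc et al.\ \cite{Bachoc} lowered the sufficient second-stage sample size for kernel ridge regression by exploiting the near-unbiasedness of empirical embeddings. Networks that average learned features over a set or a measure were studied in \cite{Zaheer,ZB}. Their two-stage learning theory was developed in \cite{SYZ}, and later for convolutional networks \cite{YZ} and for Transformers with Barron-type targets \cite{LZ}. The results in these three papers give sufficient second-stage sample sizes. We know of no earlier lower bound in $n$ for the class $\cF$.

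The architecture, the target class and the spline construction in Theorem \ref{thm:approx} come from \cite{SYZ}. So does the use of $\cE_D$ as an intermediate quantity. The large exponent in \eqref{old} arises because the sensitivity of a network to its input is bounded there by a product of weight norms. Theorem \ref{thm:plugin} instead controls the modulus of continuity of the network. Shi, Chen, Huang and Wang \cite{SCHW} use the same principle for Lipschitz networks with estimated Euclidean covariates. Rates without logarithms are also known for networks with vector inputs; see for example \cite{LSYZ}. Our main contributions are Theorems \ref{thm:oracle}--\ref{thm:lower}.

The closest analogues of the last two terms of \eqref{rate} occur in the estimation of binomial mixtures. The scales $1/n$ and $1/\sqrt{n\log m}$ govern estimation of the mixing distribution in Wasserstein distance \cite{TKV,VKVK}. For pointwise estimation of a smooth mixing density, Lee and Kennedy \cite{LK} find an identification barrier, an intermediate regime and a classical regime. Logarithmic gains in resolution are also familiar from regression with Gaussian errors in the covariates \cite{FT}. Our lower bound adapts the moment matching idea of the mixture literature and combines it with Assouad's method \cite{Tsy}. The upper bound faces a different difficulty. The latent variable $L_G(\mu)$ depends on a function $G$ that must itself be learned, and the error in observing it has an unknown law that varies with $\mu$.

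Several ingredients of \eqref{corrected} are classical. Replacing a criterion by a conditionally unbiased version is the corrected score method \cite{Nak}, and repeated noisy copies of an input are used for this purpose in \cite{CSS}. Polynomial approximation followed by unbiased estimation is a standard way to estimate nonsmooth functionals \cite{LNS,CL,WY}. The U-statistic $U_n[P]$ is the polar form of $P$ \cite{Ram}. Bounds like \eqref{esym} for elementary symmetric polynomials of centered vectors are known; see \cite{HN}. We combine these tools in a chaining argument carried out separately for each dyadic degree (Lemma \ref{lem:process}). This gives the exponent $3/2-\beta$ in Theorem \ref{thm:oracle}.

Three limitations should be noted. First, we have not closed the logarithmic gap at $\beta=3/2\le\alpha$. It does not arise for Lipschitz $g$. Second, our estimators are global minimizers of nonconvex criteria and use $q,\alpha,\beta,B$, so we make no claim about computation or adaptation. Third, as in \cite{SYZ}, the learned functional is evaluated at the true test measure. If that measure is replaced by $n'$ sample points, then \eqref{transfer} shows that our upper bounds hold with an additional term $C(n')^{-\ub}$.

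\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:approx}}

We use three classical facts about polynomials. Proofs are included in the appendix.

\begin{lem}\label{lem:poly}
\begin{itemize}
\item[(a)] There is $R=R(\beta,B)\ge1$ such that, if $\|f\|_{C^\beta[-1,1]}\le B$ and $K\ge1$, then some $p\in\Pi_K$ satisfies $\|p\|_{C^\beta[-2,2]}\le R$ and $\|f-p\|_{C[-1,1]}\le CK^{-\beta}$.
\item[(b)] If $\omega\ge1$ and $P\in\Pi_\omega$, then $\|P^{(k)}\|_{C[-1,1]}\le(4\omega)^k\|P\|$ for all $k\ge0$.
\item[(c)] Every $P\in\Pi_k$, $k\ge1$, can be written as $P=\sum_{\omega<2k}P_\omega$ with $P_\omega\in\Pi_{\min\{\omega,k\}}$ and $\|P_\omega\|\le C\omega^{-\beta}\|P\|_{C^\beta[-2,2]}$.
\end{itemize}
\end{lem}

The linear operator $S_N$ increases neither the supremum norm nor the Lipschitz seminorm. If $u$ has H\"older seminorm at most $A$ of order $a\le1$, then $\|S_Nu-u\|_{C[-1,1]}\le AN^{-a}$.

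\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $t_j=j/N$. The hat function at $t_j$ is $N[\sigma(t-t_{j-1})-2\sigma(t-t_j)+\sigma(t-t_{j+1})]$. Hence $S_Nu$ is a combination of the $2N+3$ functions $\sigma(\cdot-t_j)$, $|j|\le N+1$, with coefficients bounded by $4N\|u\|_{C[-1,1]}$. Take as the three hidden layers the units
\[
\sigma(\xi_k\cdot x-t_j),\qquad \sigma(Q_{\gamma,N}(x)-t_j),\qquad \sigma(L_G(\mu)-t_j).
\]
Then $Q_{\gamma,N}-\gamma_0$ is a linear combination of the first layer, $L_G$ of the integrals of the second, and $h_\theta$ of the third. This gives the stated widths and bounds on the weights.

Every $p\in\cA_K$ satisfies $|p(t)-p(t')|\le R|t-t'|^{\ub}$, and the condition on $N$ means that $N^{-\ub}\le K^{-\beta}$. This proves the first inequality. For $\Phi=f\circ L_{g\circ Q_\gamma}$, take $p$ from Lemma \ref{lem:poly}(a) and $G=(S_Ng)\circ Q_{\gamma,N}$. Since $\|Q_{\gamma,N}-Q_\gamma\|_\infty\le q/N$ and $g$ is $B$-Lipschitz, we have $\|G-g\circ Q_\gamma\|_\infty\le B(q+1)/N$. Therefore
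\[
\|\phi_\theta-\Phi\|_\infty\le R\big(B(q+1)/N\big)^{\ub}+CK^{-\beta}\le CK^{-\beta}.\qedhere
\]
\end{proof}

\subsection{Covering numbers of the hypothesis space}

The following bounds do not depend on the width $N$.

\begin{lem}\label{lem:cover}
The set $\Theta$ is compact. For all $\epsilon>0$ we have $\log\cN(\cG_N,\epsilon)\le C\epsilon^{-1/\alpha}$. If $\cH$ is either $\cH_{K,N}$ or $\{\phi_\theta:\theta\in\Theta\}$, then
\[
\log\cN(\cH,\epsilon)\le CK^{1-\ub}\epsilon^{-1/\os}.
\]
\end{lem}

\begin{proof}
By the Kolmogorov--Tikhomirov theorem \cite[Theorem 2.7.1]{VW}, a subset of the ball of radius $A$ in $C^a[-1,1]$ has $\log\cN(\cdot,\epsilon)\le C_a(A/\epsilon)^{1/a}$. Also
\[
\|(S_Ng)\circ Q_{\gamma,N}-(S_N\tilde g)\circ Q_{\tilde\gamma,N}\|_\infty\le\|g-\tilde g\|_{C[-1,1]}+B\|\gamma-\tilde\gamma\|_1 .
\]
The set $\cB^\alpha$ is compact by the Arzel\`a--Ascoli theorem, so $\cG_N$ is compact. The set $\cA_K$ is closed and bounded in a finite-dimensional space, so $\Theta$ is compact. The same inequality gives
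\[
\log\cN(\cG_N,\epsilon)\le C\epsilon^{-1/\alpha}+(qn_q+1)\log(1+C/\epsilon)\le C\epsilon^{-1/\alpha}.
\]
The left side vanishes for $\epsilon\ge2$. Hence $\alpha$ may be replaced in this bound by any number in $[1,\alpha]$.

Every $p\in\cA_K$ satisfies $\|p\|_{C^1[-1,1]}\le\Lambda:=CK^{1-\ub}$. This is clear for $\beta\ge1$. For $\beta<1$, Lemma \ref{lem:poly}(b) and (c) give $\|p'\|_{C[-1,1]}\le C\sum_{\omega<2K}\omega^{1-\beta}\le CK^{1-\beta}$. Thus both $\|\phi_\theta-\phi_{\tilde\theta}\|_\infty$ and $\|h_\theta-h_{\tilde\theta}\|_\infty$ are at most
\[
\|p-\tilde p\|_{C[-1,1]}+\Lambda\|G-\tilde G\|_\infty .
\]
If $\beta\le1$, cover $\cA_K$ as a subset of a $C^1$ ball of radius $\Lambda$ to obtain $\log\cN(\cH,\epsilon)\le C\Lambda/\epsilon$. If $\beta>1$, then $\os=s$ and $\Lambda=C$. Covering $\cA_K$ as a subset of a $C^s$ ball of radius $CR$ gives $\log\cN(\cH,\epsilon)\le C\epsilon^{-1/s}$.
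\end{proof}

\subsection{Proof of Theorem \ref{thm:plugin}}

The bounded differences inequality \cite{McD} and Dudley's entropy bound \cite[Corollary 2.2.8]{VW} together give the following statement.

\begin{lem}\label{lem:chain}
Let $(\mathcal T,\dist)$ be a totally bounded metric space. Let $Z_t$, $t\in\mathcal T$, be centered functions of $k$ independent random variables, continuous in $t$. Suppose that changing any one variable changes $Z_t-Z_{t'}$ by at most $v\dist(t,t')$. Then for $\epsilon>0$,
\[
\E\sup_{\dist(t,t')\le\epsilon}|Z_t-Z_{t'}|\le Cv\sqrt k\int_0^\epsilon\sqrt{\log\cN(\mathcal T,u/2,\dist)}\,du .
\]
\end{lem}

We also need a standard bound for approximate least squares with one stage of sampling. It is proved in the appendix.

\begin{lem}\label{lem:onestage}
Let $\rho$ be arbitrary. Let $\cH$ be a class of continuous functionals bounded by $R$, with $\log\cN(\cH,\epsilon)\le A\epsilon^{-1/\os}$ for all $\epsilon>0$. Suppose that a random $\hat h\in\cH$ and a random $\Delta\ge0$ satisfy $\cE_D(\hat h)\le\inf_{h\in\cH}\cE_D(h)+\Delta$. Then
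\[
\E\|\hat h-f_\rho\|_\rho^2\le2\inf_{h\in\cH}\|h-f_\rho\|_\rho^2+C(A/m)^{\frac{2\os}{2\os+1}}+2\E\Delta .
\]
\end{lem}

We apply it with $A=CK^{1-\ub}$. Checking the cases $\beta\le1$ and $\beta>1$ separately gives
\begin{equation}\label{first}
\big(K^{1-\ub}/m\big)^{\frac{2\os}{2\os+1}}\le m^{-\frac{2s}{2s+1}}\qquad\text{if }K\le m^{\frac1{2\beta+1}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Let $(\mu,\hat\mu,y)$ be an independent copy of $(\mu_1,\hat\mu_1,y_1)$, and let $\|\cdot\|_2$ be the $L^2$ norm with respect to this copy. Put $\tau=K^{-\beta}+n^{-\ub/2}$. Since $|G|\le1$, we have $\|L_G(\hat\mu)-L_G(\mu)\|_2\le n^{-1/2}$. By Theorem \ref{thm:approx} and Jensen's inequality, every $h\in\cH_{K,N}$ satisfies
\begin{equation}\label{transfer}
\|h(\hat\mu)-h(\mu)\|_2\le2RK^{-\beta}+Rn^{-\ub/2}\le C\tau .
\end{equation}
Theorem \ref{thm:approx} now provides $h^*\in\cH_{K,N}$ with $\|h^*(\hat\mu)-f_\rho(\mu)\|_2\le C\tau$.

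Let $\rho'$ be the law of $(\hat\mu,y)$. Since $y$ and $\hat\mu$ are independent given $\mu$, we have $f_{\rho'}(\hat\mu)=\E[f_\rho(\mu)\mid\hat\mu]$. This is the best $L^2$ approximation of $f_\rho(\mu)$ by a function of $\hat\mu$. Hence $\|f_{\rho'}(\hat\mu)-f_\rho(\mu)\|_2\le C\tau$, and so $\|h^*-f_{\rho'}\|_{\rho'}\le C\tau$. The pairs $(\hat\mu_i,y_i)$ are independent draws from $\rho'$. Lemma \ref{lem:onestage} for $\rho'$ with $\Delta=0$, Lemma \ref{lem:cover} and \eqref{first} give
\[
\E\|\check h-f_{\rho'}\|_{\rho'}^2\le C\big(\tau^2+m^{-\frac{2s}{2s+1}}\big).
\]
Finally, \eqref{transfer} and the triangle inequality give $\|\check h-f_\rho\|_\rho\le\|\check h-f_{\rho'}\|_{\rho'}+C\tau$. The theorem follows because $K^{-2\beta}\le Cm^{-2s/(2s+1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

The coefficients of a bounded polynomial of degree $\omega$ can be exponentially large in $\omega$. The next lemma shows that passing to $U_n[P]$ costs only a factor exponential in $\omega^2/n$.

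\begin{lem}\label{lem:polar}
Let $\omega\ge1$ be an integer, $P\in\Pi_{\min\{\omega,n\}}$ and $z\in[-1,1]^n$. For distinct indices $j_1,\dots,j_r$,
\[
\big|\partial_{j_1}\cdots\partial_{j_r}U_n[P](z)\big|\le2\Big(\frac{11\omega}n\Big)^re^{242\,\omega^2/n}\|P\| .
\]
\end{lem}

\begin{proof}
A symmetric function that is affine in each variable is a linear combination of $e_0,\dots,e_n$, so it is determined by its values at the points $(u,\dots,u)$. Hence, for every fixed real $t$,
\[
U_n[P](z)=\sum_{k=0}^n\frac{(n-k)!}{n!}P^{(k)}(t)\,e_k(z_1-t,\dots,z_n-t),
\]
because both sides equal $P(u)$ at $(u,\dots,u)$. Differentiating in $z$ gives
\begin{equation}\label{expansion}
\partial_{j_1}\cdots\partial_{j_r}U_n[P](z)=\sum_{k=r}^n\frac{(n-k)!}{n!}P^{(k)}(t)\,e_{k-r}(w),\qquad w=(z_j-t)_{j\notin\{j_1,\dots,j_r\}}.
\end{equation}
This holds for all $t$ and $z$. Now take $t\in[-1,1]$ to be the average of the coordinates $z_j$ that occur in $w$, or $t=0$ if there are none. Then $\sum w_j=0$ and $\sum w_j^2\le n$. For complex $\zeta$,
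\[
\Big|\sum_\ell e_\ell(w)\zeta^\ell\Big|^2=\prod_j\big(1+2w_j\operatorname{Re}\zeta+w_j^2|\zeta|^2\big)\le e^{n|\zeta|^2}.
\]
Cauchy's estimate therefore gives
\begin{equation}\label{esym}
|e_\ell(w)|\le a^{-\ell}e^{na^2/2}\qquad\text{for all }a>0.
\end{equation}
Choose $a=22\omega/n$. We have $n!/(n-k)!\ge(n!)^{k/n}\ge(n/e)^k$. By Lemma \ref{lem:poly}(b) and $4e<11$,
\[
\frac{(n-k)!}{n!}|P^{(k)}(t)|\le(a/2)^k\|P\|.
\]
So \eqref{expansion} is at most $a^re^{na^2/2}\|P\|\sum_{k\ge r}2^{-k}$ in absolute value, which is the claimed bound.
\end{proof}

\begin{lem}\label{lem:process}
Fix $D$, numbers $v_1,\dots,v_m\in[-1,1]$ and an integer $\omega\ge1$. Put
\[
W_v(P,G)=\frac1m\sum_{i=1}^mv_i\Big\{U_n[P]\big(G(\mathbf x_i)\big)-P\big(L_G(\mu_i)\big)\Big\},
\]
and let $\mathcal T=\{P\in\Pi_{\min\{\omega,n\}}:\|P\|\le1\}\times\cG_N$. Then
\[
\E\Big[\sup_{(P,G)\in\mathcal T}|W_v(P,G)|\ \Big|\ D\Big]\le\frac{C\,\omega^{3/2}e^{242\,\omega^2/n}}{\sqrt{mn}} .
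\]
\end{lem}

\begin{proof}
Given $D$, each $W_v(P,G)$ is a centered function of the $mn$ independent points $x_{i,j}$. Put $A=(\omega/n)e^{242\omega^2/n}$. For every $P\in\Pi_{\min\{\omega,n\}}$, Lemma \ref{lem:polar} gives on $[-1,1]^n$
\[
|\partial_jU_n[P]|\le22A\|P\|,\qquad|\partial_j\partial_\ell U_n[P]|\le242\,\frac\omega n\,A\|P\|.
\]
The second bound also holds for $\ell=j$, since that derivative vanishes.

Let $(P,G),(\tilde P,\tilde G)\in\mathcal T$, $z=G(\mathbf x_i)$ and $\tilde z=\tilde G(\mathbf x_i)$. As $U_n[P]$ is affine in $z_j$, replacing $x_{i,j}$ by $x'$ changes $U_n[P](z)$ by exactly
\[
\Gamma(P,G)=\big(G(x')-G(x_{i,j})\big)\,\partial_jU_n[P](z).
\]
We have $|\Gamma(P,G)|\le44A$, and
\begin{align*}
|\Gamma(P,G)-\Gamma(\tilde P,\tilde G)|
&\le2\|G-\tilde G\|_\infty|\partial_jU_n[P](z)|+2\big|\partial_jU_n[P](z)-\partial_jU_n[P](\tilde z)\big|\\
&\qquad+2\big|\partial_jU_n[P-\tilde P](\tilde z)\big|\\
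&\le(44+484\,\omega)A\|G-\tilde G\|_\infty+44A\|P-\tilde P\|.
\end{align*}
Equip $\mathcal T$ with the metric
\[
\dist\big((P,G),(\tilde P,\tilde G)\big)=\min\big\{1,\ \|P-\tilde P\|+\omega\|G-\tilde G\|_\infty\big\}.
\]
The two bounds on $\Gamma$ show that changing one point changes $W_v(P,G)-W_v(\tilde P,\tilde G)$ by at most $528A/m$ times this distance. By the volume bound for a ball of dimension at most $\omega+1$ and Lemma \ref{lem:cover}, for $0<u\le1$,
\[
\log\cN(\mathcal T,u,\dist)\le(\omega+1)\log(1+4/u)+C(\omega/u)^{1/\alpha}\le C\omega/u .
\]
The diameter of $\mathcal T$ is at most $1$, and $W_v(0,G)=0$. Lemma \ref{lem:chain} with $\epsilon=1$ thus bounds the expected supremum by
\[
C\,\frac Am\sqrt{mn}\int_0^1\sqrt{\omega/u}\,du\le\frac{C\,\omega^{3/2}e^{242\,\omega^2/n}}{\sqrt{mn}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $v_i=1$ and $v_i'=y_i/M$. Since $U_n$ is linear and preserves constants,
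\[
\widetilde\cE_{\hat D}(\theta)-\cE_D(\phi_\theta)=W_v(p^2,G)-2M\,W_{v'}(p,G).
\]
Both $p$ and $p^2$ lie in $\Pi_{2K}\subset\Pi_n$ and have $C^\beta[-2,2]$ norm at most $C$. Decompose them by Lemma \ref{lem:poly}(c) with $k=2K$. Applying Lemma \ref{lem:process} at each $\omega$, and using linearity in $P$, we get
\[
\E\sup_{\theta\in\Theta}\big|\widetilde\cE_{\hat D}(\theta)-\cE_D(\phi_\theta)\big|\le\frac C{\sqrt{mn}}\sum_{\omega<4K}\omega^{\frac32-\beta}e^{242\,\omega^2/n}.
\]
Let $\Delta$ be twice this supremum. The definition of $\hat\theta$ gives $\cE_D(\phi_{\hat\theta})\le\inf_\theta\cE_D(\phi_\theta)+\Delta$. Lemmas \ref{lem:cover} and \ref{lem:onestage} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
We have $\kappa/256\le K\le\kappa$ and $2K\le n$. Hence $K^{-2\beta}\le C\Psi(m,n)$. By Theorems \ref{thm:approx} and \ref{thm:oracle} and by \eqref{first}, it remains to bound
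\[
\frac1{\sqrt{mn}}\sum_{\omega<4K}\omega^{\frac32-\beta}e^{242\,\omega^2/n}=\Sigma_1+\Sigma_2,
\]
where $\Sigma_1$ collects the terms with $\omega\le4\sqrt n$. Note that $T\le1$ is equivalent to $m^{1/(2\beta+1)}\le\sqrt n$, and that
\begin{equation}\label{identity}
n^{\frac34-\frac\beta2}(mn)^{-\frac12}=n^{-\beta}T^{-\frac12}.
\end{equation}

Suppose that $\Sigma_2$ is not empty. Then $K>\sqrt n>1$, so $T>1$ and $K\le\sqrt{n\lambda}/128$. For $\omega<4K$ this gives $242\,\omega^2/n\le\lambda/4$. Using $\omega^{-\beta}\le n^{-\beta/2}$ and \eqref{identity},
\[
\Sigma_2\le C\,\frac{n^{-\beta/2}(n\lambda)^{3/4}e^{\lambda/4}}{\sqrt{mn}}=Cn^{-\beta}\lambda^{3/4}\,\frac{(e+T)^{1/4}}{T^{1/2}}\le C(n\lambda)^{-\beta}.
\]

In $\Sigma_1$ the exponential factor is bounded, and $\omega\le4\kappa_0$ with $\kappa_0=\min\{m^{1/(2\beta+1)},\sqrt n\}$. There are three cases.

If $\beta>3/2$, the geometric series converges and $\Sigma_1\le C(mn)^{-1/2}$.

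If $\beta<3/2$, then $\Sigma_1\le C\kappa_0^{3/2-\beta}(mn)^{-1/2}$. For $T\le1$ we have $\sqrt m=\kappa_0^{\beta+1/2}$ and $\sqrt n\ge\kappa_0$, so $\Sigma_1\le C\kappa_0^{-2\beta}=Cm^{-2\beta/(2\beta+1)}$. For $T>1$, \eqref{identity} gives $\Sigma_1\le Cn^{-\beta}T^{-1/2}\le C(n\lambda)^{-\beta}$. Since $\Sigma_1\ge(mn)^{-1/2}$, this also shows that the second term of \eqref{rate} is dominated by the others.

If $\beta=3/2$, then $\Sigma_1\le C(mn)^{-1/2}\log(2\kappa_0)$, which proves the last assertion of the theorem. If in addition $\alpha<3/2$, a weighted geometric mean of the first and third terms of \eqref{rate} gives
\[
\Psi(m,n)\ge m^{-\frac{4\alpha}{6\alpha+3}}(n\lambda)^{-\frac12}\ge c\,(mn)^{-\frac12}\log(2m),
\]
because $4\alpha/(6\alpha+3)<1/2$ and $\lambda\le\log(e+m)$. So $\Sigma_1\le C\Psi(m,n)$ in this case too.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

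We use Assouad's argument in the following form.

\begin{lem}\label{lem:assouad}
Let $\pi_1,\dots,\pi_J$ be probability measures on $\cP(\Omega)$ with disjoint finite supports. Let $\eta$ be a function with values $\pm1$ on these supports, and let $0<a\le M/2$. Suppose that for every $\tau\in\{\pm1\}^J$ there is $\Phi_\tau\in\cF$ that equals $a\tau_j\eta$ on the support of $\pi_j$ for each $j$. Put
\[
\chi_j=\E\big[(\E[\eta(\mu)\mid\mathbf x])^2\big],\qquad\text{where }\mu\sim\pi_j\text{ and }\mathbf x\mid\mu\sim\mu^{\otimes n}.
\]
If $ma^2\chi_j\le M^2J/8$ for all $j$, then $\mathcal R(m,n)\ge a^2/4$.
\end{lem}

\begin{proof}
Define $\rho_\tau\in\cM$ by drawing $j$ uniformly, then $\mu\sim\pi_j$, and then $y\in\{\pm M\}$ with mean $\Phi_\tau(\mu)$. We reveal $j$ with each observation, which can only help the learner. The law of $(j,\mathbf x)$ does not depend on $\tau$. Given $(j,\mathbf x)$, the sign $y/M$ has mean $\tau_jv$, where $v=(a/M)\E[\eta(\mu)\mid j,\mathbf x]$ and $|v|\le1/2$.

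The Kullback--Leibler divergence between signs with means $v$ and $-v$ is $v\log\frac{1+v}{1-v}\le4v^2$. If $\tau$ and $\tau'$ differ only in coordinate $j$, the divergence between the laws of the two samples is thus at most $4ma^2\chi_j/(JM^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

Given an estimator $\hat h$, let $\hat\tau_j\in\{\pm1\}$ be the sign of $\int\hat h\eta\,d\pi_j$. Averaged over $\tau$, the probability that $\hat\tau_j\ne\tau_j$ is at least $1/4$. On that event,
\[
\int(\hat h-\Phi_\tau)^2d\pi_j\ge\Big(\int\hat h\eta\,d\pi_j-a\tau_j\Big)^2\ge a^2 .
\]
Averaging over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $x^u=(1-u)x^0+ux^1$, $0\le u\le1$, be a segment in $\Omega$ with $x^0\ne x^1$, and put $\nu_u=(1-u)\delta_{x^0}+u\delta_{x^1}$. The vectors $\xi_k$ span $\Real^d$. So for one of them, $Q(x)=\xi_k\cdot x$ makes $u\mapsto Q(x^u)=L_Q(\nu_u)$ a nonconstant affine map.

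We claim that there is $c_1\in(0,M/3]$ with the following properties. For all $0<\epsilon\le1$, all points $u_\ell\in[0,1]$ at mutual distance at least $\epsilon$, and all signs $\eta_\ell$:
\begin{itemize}
\item[(a)] some $\Phi\in\cF$ has $\Phi(\nu_{u_\ell})=c_1\epsilon^\beta\eta_\ell$ for all $\ell$;
\item[(b)] some $\Phi\in\cF$ has $\Phi(\delta_{x^{u_\ell}})=c_1\epsilon^\alpha\eta_\ell$ for all $\ell$;
\item[(c)] both maps $\nu_u\mapsto\pm c_1(u-1/2)$ extend to members of $\cF$.
\end{itemize}
Indeed, fix a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$. For $r>0$ the function $\epsilon^r\sum_\ell\eta_\ell\psi((u-u_\ell)/\epsilon)$ has $C^r(\Real)$ norm bounded in terms of $r$ only, since the summands have disjoint supports. Multiply it by a small $c_1$ and make the affine change of variable above. The result serves as $f$ in (a), with $r=\beta$ and $g$ the identity, and as $g$ in (b), with $r=\alpha$ and $f$ the identity. The identity is admissible because $B\ge2$. For (c), take $g$ to be the identity and $f$ affine.

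Since $c_1\le M/3$, the last condition of Lemma \ref{lem:assouad} follows from
\begin{equation}\label{condition}
m(a/c_1)^2\chi_j\le J .
\end{equation}
We apply the lemma three times. Below, $b_u$ is the probability mass function of $\nu_u^{\otimes n}$ on $\{x^0,x^1\}^n$.

\medskip\noindent\emph{Step 1: the term $m^{-2s/(2s+1)}$.}
Let $J=\lceil m^{1/(2s+1)}\rceil$, $\epsilon=1/J$, $a=c_1\epsilon^s$ and $\eta=1$. Let $\pi_j$ be the point mass at $\nu_{j/J}$ if $s=\beta$, and at $\delta_{x^{j/J}}$ otherwise. The targets exist by (a) or (b). Here $\chi_j=1$ and \eqref{condition} holds, so $\mathcal R(m,n)\ge c\,m^{-2s/(2s+1)}$.

\medskip\noindent\emph{Step 2: the term $(mn)^{-1/2}$.}
Let $J=1$, $\epsilon=\frac12(mn)^{-1/4}$ and $a=c_1\epsilon$. Let $\pi_1$ be uniform on the two measures $\nu_{1/2\pm\epsilon}$, with $\eta(\nu_{1/2\pm\epsilon})=\pm1$. The targets exist by (c). Writing $b_\pm=b_{1/2\pm\epsilon}$,
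\[
\chi_1=\sum_{\mathbf x}\frac{(b_+-b_-)^2}{2(b_++b_-)}\le\sum_{\mathbf x}\big(\sqrt{b_+}-\sqrt{b_-}\big)^2=2-2(1-4\epsilon^2)^{n/2}\le8n\epsilon^2,
\]
with $0/0=0$. Thus $m\epsilon^2\chi_1\le1/2$, and $\mathcal R(m,n)\ge c\,(mn)^{-1/2}$.

\medskip\noindent\emph{Step 3: the terms $(n\lambda)^{-\beta}$ and $n^{-2\beta}$.}
Let
\[
k=\min\{\lceil2\lambda\rceil,n+1\},\qquad\epsilon=\frac1{8\sqrt{nk}},\qquad J=\big\lceil\sqrt{n/k}\,\big\rceil,\qquad a=c_1\epsilon^\beta .
\]
Since $k\le2n$, we have $J\le2\sqrt{n/k}$, and so $J(k+1)\epsilon\le1/2$. The points
\[
u_{j,\ell}=\tfrac14+\big((j-1)(k+1)+\ell\big)\epsilon,\qquad1\le j\le J,\quad0\le\ell\le k,
\]
therefore lie in $[1/4,3/4]$. Let $\pi_j$ give mass $2^{-k}\binom k\ell$ to $\nu_{u_{j,\ell}}$, and let $\eta(\nu_{u_{j,\ell}})=(-1)^\ell$. The targets exist by (a). Since $|\E[\eta\mid\mathbf x]|\le1$,
\begin{equation}\label{difference}
\chi_j\le\sum_{\mathbf x}\Big|2^{-k}\sum_{\ell=0}^k(-1)^\ell\binom k\ell b_{u_{j,\ell}}(\mathbf x)\Big|
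\le\Big(\frac\epsilon2\Big)^k\sup_{1/4\le u\le3/4}\ \sum_{\mathbf x}\big|\partial_u^kb_u(\mathbf x)\big| .
\end{equation}
For the second inequality, write the $k$-th difference as the integral of the $k$-th derivative over $[0,\epsilon]^k$, and sum over $\mathbf x$ under the integral.

If $k=n+1$, then $\chi_j=0$, because $b_u(\mathbf x)$ is a polynomial of degree $n$ in $u$. Otherwise $2\lambda\le k\le n$. Put $w_i=(\mathbf 1\{x_i=x^1\}-u)/(u(1-u))$. Then $b_{u+t}=b_u\prod_i(1+tw_i)$, so $\partial_u^kb_u=k!\,b_u\,e_k(w)$. Under $b_u$ the $w_i$ are independent and centered, with variance $1/(u(1-u))\le16/3$. The $\binom nk$ monomials of $e_k(w)$ are therefore orthogonal, and the Cauchy--Schwarz inequality gives
\[
\sum_{\mathbf x}|\partial_u^kb_u(\mathbf x)|\le k!\binom nk^{1/2}\Big(\frac{16}3\Big)^{k/2}\le\Big(\frac{16nk}3\Big)^{k/2}.
\]
By \eqref{difference}, $\chi_j\le(4\sqrt3)^{-k}\le e^{-k}$. Hence
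\[
\frac{m\epsilon^{2\beta}\chi_j}J\le mn^{-\beta}\sqrt{k/n}\;e^{-k}=T\sqrt k\,e^{-k}\le Te^{-k/2}\le Te^{-\lambda}\le1 .
\]
So \eqref{condition} holds in both cases. As $k\le3\min\{\lambda,n\}$, we obtain
\[
\mathcal R(m,n)\ge c\,(nk)^{-\beta}\ge c\big((n\lambda)^{-\beta}+n^{-2\beta}\big).
\]

The three steps together give $\mathcal R(m,n)\ge c\,\Psi(m,n)$. The remaining assertions follow from Theorem \ref{thm:upper} and the remarks after it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:size}]
Put $r=2s/(\beta(2s+1))$. By Theorem \ref{thm:lower}, $\mathcal R(m,n)\asymp m^{-2s/(2s+1)}$ holds exactly when
\[
n\gtrsim m^{\frac{2s-1}{2s+1}}\qquad\text{and}\qquad n\min\{\lambda,n\}\gtrsim m^r .
\]
The second condition certainly holds if $n\gtrsim m^r$.

Let $\beta\le\alpha$, so that $r=2/(2\beta+1)$. With $t=n/m^r$ we have $n\lambda/m^r=t\log(e+t^{-\beta-1/2})$, which tends to $0$ as $t\to0$. So the second condition is equivalent to $n\gtrsim m^r$. Comparing the two exponents gives the first two cases.

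Let $\alpha<\beta$, so that $r<2/(2\beta+1)$. Since $\lambda\le\log(e+m)$, the second condition forces $n\gtrsim m^r/\log m$. Conversely, if $m^r/\log m\lesssim n\le m^r$, then $T$ is at least a positive power of $m$. Thus $\min\{\lambda,n\}\gtrsim\log m$, and the condition holds. This gives the third case.
\end{proof}

\appendix
\section*{Appendix}

Here we prove the two standard lemmas used above.

\begin{proof}[Proof of Lemma \ref{lem:poly}]
We use Jackson's theorems \cite[Chapter 7]{DL}. A $C^\beta$ function on a compact interval, or a periodic one, is within $Ck^{-\beta}$ times its $C^\beta$ norm of an algebraic, respectively trigonometric, polynomial of degree at most $k$, for every $k\ge1$.

(a) Extend $f$ to $[-3,3]$ by its Taylor polynomials of degree $\lceil\beta\rceil-1$ at $\pm1$. Then $u(v)=f(3\cos v)$ is even and periodic, with $C^\beta$ norm at most $C_\beta B$. Let $k=\lceil K/2\rceil$, and let $Vu$ be the de la Vall\'ee Poussin mean of $u$ of degree $2k-1\le K$. The operator $V$ is convolution with an even kernel of $L^1$ norm at most $3$, and it reproduces trigonometric polynomials of degree $k$. Hence $\|Vu\|_{C^\beta}\le3\|u\|_{C^\beta}$ and $\sup|u-Vu|\le CK^{-\beta}$. Since $Vu$ is even, $Vu(v)=p(3\cos v)$ for some $p\in\Pi_K$. On $[-2,2]$, $p$ is the composition of $Vu$ with the smooth function $\arccos(t/3)$. Its $C^\beta[-2,2]$ norm is therefore bounded in terms of $\beta$ and $B$.

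(b) We may assume $1\le k\le\omega$. The trigonometric polynomial $P(2\cos v)$ is bounded by $\|P\|$ for real $v$. By the maximum principle it is bounded by $\|P\|e^{\omega|\operatorname{Im}v|}$ for complex $v$. On the disc $|\zeta|\le3/2$, the function $\arccos(\zeta/2)$ is holomorphic with derivative of modulus at most $1$. So $|P(\zeta)|\le\|P\|e^{\omega|\zeta-t|}$ whenever $t\in[-1,1]$ and $|\zeta-t|\le1/2$. Cauchy's estimate on the circle of radius $k/(2\omega)$ gives
\[
|P^{(k)}(t)|\le k!\,(2\omega/k)^ke^{k/2}\|P\|\le(4\omega)^k\|P\| .
\]

(c) Let $E_\omega$ be the best uniform approximation of $P$ on $[-2,2]$ from $\Pi_\omega$. It equals $P$ when $\omega$ is the largest power of two below $2k$. Put $P_1=E_1$ and $P_\omega=E_\omega-E_{\omega/2}$ for $\omega\ge2$, and apply Jackson's theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:onestage}]
Let $\ell_h=(h(\mu)-y)^2-(f_\rho(\mu)-y)^2$. Its mean is $\cL(h)=\|h-f_\rho\|_\rho^2$. Let $\cL_m(h)$ be its average over $D$, and put $Z(h)=\cL(h)-\cL_m(h)$. With $b=(R+3M)^2$ we have $|\ell_h|\le b$ and $\E\ell_h^2\le b\cL(h)$. The inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ gives $\E e^{-\ell_h/(4b)}\le e^{-3\cL(h)/(16b)}$. By independence,
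\[
\E\exp\Big\{\frac m{4b}\Big(Z(h)-\frac14\cL(h)\Big)\Big\}\le1 .
\]
Let $\epsilon=(A/m)^{\os/(2\os+1)}$, and let $\cH_\epsilon\subset\cH$ be a minimal $\epsilon$-net. By Jensen's inequality,
\[
\E\max_{h'\in\cH_\epsilon}\Big(Z(h')-\frac14\cL(h')\Big)\le\frac{4bA\epsilon^{-1/\os}}m=4b\epsilon^2 .
\]
Since $|\ell_h-\ell_{h'}|\le2(R+M)\|h-h'\|_\infty$ and $\os\ge1$, Lemma \ref{lem:chain} gives
\[
\E\sup_{\|h-h'\|_\infty\le\epsilon}|Z(h)-Z(h')|\le C\sqrt{A/m}\;\epsilon^{1-1/(2\os)}=C\epsilon^2 .
\]
If $h'\in\cH_\epsilon$ is within $\epsilon$ of $h$, then $\cL(h')\le2\cL(h)+2\epsilon^2$, and so
\[
\cL(h)-2\cL_m(h)=2Z(h)-\cL(h)\le2\big(Z(h)-Z(h')\big)+2\Big(Z(h')-\frac14\cL(h')\Big)+\epsilon^2 .
\]
Thus $\E\sup_{h\in\cH}(\cL(h)-2\cL_m(h))\le C\epsilon^2$. For each fixed $h\in\cH$ we have $\cL_m(\hat h)\le\cL_m(h)+\Delta$. Therefore $\E\cL(\hat h)\le C\epsilon^2+2\cL(h)+2\E\Delta$.
\end{proof}

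\end{document}
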